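\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,bbm}
\usepackage[margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exam}[theo]{Example}
\newtheorem{rema}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bF}{\mathbb F}
\newcommand{\bD}{\mathbb D}
\newcommand{\1}{\mathbbm 1}
\newcommand{\bfh}{\mathbf h}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
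\newcommand{\od}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\ep}{\varepsilon}
\newcommand{\tran}{\mathsf T}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title[Exact execution of randomized policies]{Exact execution of randomized policies in continuous-time reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In continuous-time reinforcement learning, the exploratory dynamics of a measure-valued policy are usually regarded as an unobservable limit of systems in which actions are sampled ever more often. We determine when no limit is needed. For controlled jump-diffusions with Borel coefficients, we give a necessary and sufficient condition for the existence of an ordinary predictable control under which the state has exactly the exploratory path law and the action, given the entire past of the state, has exactly the prescribed distribution. We then treat drift control with unknown drift. A correction of grid sampling has an error in relative entropy on path space which is bounded by the mesh-size times the error of an online drift estimate, and this product form is optimal. If the drift belongs to a given countable family, then, at a fixed mesh-size, the law of the whole infinite trajectory is absolutely continuous with respect to the exploratory law.

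\bigskip
\noindent\textbf{Keywords.} Exploratory control; Grid sampling; Posterior matching; Reinforcement learning; Semimartingale characteristics.
\end{abstract}

\maketitle

\section{Introduction}

In the approach of Wang, Zariphopoulou and Zhou \cite{WZZ20} to reinforcement learning (RL) in continuous time, a policy assigns a distribution $h(t,x)$ of actions to each time and state. It is evaluated along the \emph{exploratory SDE}, whose generator is the $h$-average of the controlled generators. Learning algorithms such as those of \cite{JZ22,JZ23} need more than this averaged equation. They need data from a real system, driven by actions whose conditional law, given the states seen so far, is $h(t,X_t)$. Drawing an independent action at every instant does not produce such a system, because the resulting control is not jointly measurable.

Bender and Nguyen \cite{BN24}, building on \cite{STZ24}, therefore draw random numbers only on a grid. They rewrite the controlled jump-diffusion in terms of random measures and prove that these measures converge as the mesh-size vanishes, which leads to their \emph{grid-sampling limit SDE}. They point out that neither this equation nor the exploratory SDE is, in general, a response of the system to a randomized control in their sense. Jia, Ouyang and Zhang \cite{JOZ25} proved that discretely sampled actions give a weak error of first order in the mesh-size. Further approximation results are in \cite{CL25,PZZ26}. Like the classical chattering lemma \cite{ENJ87}, all these results reach the exploratory dynamics only in a limit.

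This article asks whether a policy can be executed \emph{exactly}. In \cite{BN24} the randomization is independent of the noise of the system. We require instead that it be independent of the past of the \emph{state}, which is the property that the algorithms use. This leads to three results.

First, Theorem \ref{thm:main} characterizes the policies which admit an exact execution, in the full jump-diffusion model of \cite{BN24}. It needs no continuity, ellipticity or uniqueness. The condition is static and can be checked separately at each $(t,x)$. Without jumps, it says that the actions being mixed have the same covariance matrix and that their drifts differ only within its range. With jumps, the answer is more delicate: exact execution can be possible even though almost any two actions can be told apart instantly.

Second, exact execution uses the model, which an RL agent does not know. For drift control, Theorem \ref{thm:learning} gives a scheme that uses an estimate instead. Its path-space error is at most a constant times the mesh-size times the cumulative estimation error. Hence the sampling bias can be removed by learning, without refining the grid. For a countable model class, the total error stays bounded over an infinite horizon, whereas plain grid sampling can produce a law singular to the exploratory one at every mesh-size.

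Third, Theorem \ref{thm:lower} shows that no rule for choosing actions improves on this product of time scale and model error in the worst case.

The closest earlier result comes from outside RL. Answering a question of Yor (see \cite{RSW09}), Prokaj, R\'asonyi and Schachermayer \cite{PRS11} constructed a sign process $H$ such that $\int H\,\od(B_t+t)$ is a Brownian motion in its own filtration; see also \cite{PS10}. In our terms, this is an exact execution of the fair mixture of the two constant drifts $\pm1$. They compare a hidden uniform variable with its conditional median. In information theory, this device is Horstein's scheme \cite{Ho63}, and its general form is the \emph{posterior matching} of Shayevitz and Feder \cite{SF11}. Lemma \ref{lem:matching} is a version of this known idea for martingales with jumps. The iteration along a tree of sub-policies, the converse implication, and the results for unknown drift are, to our knowledge, new.

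\subsection*{Structure of this article}
Section \ref{sec:discussion} defines exact executions and presents the results with examples. The characterization is proved in Section \ref{sec:proof}, and the two theorems on unknown drift in Section \ref{sec:proof-learning}. The appendices derive the explicit criteria and state the standard results that we use.

\subsection*{Notations}
We set $\bR^m_0:=\bR^m\setminus\{0\}$ and $\chi(\zeta):=\zeta\1_{\{|\zeta|\le1\}}$. The Skorokhod space over $[0,T]$ is $\bD_T(\bR^m)$, the filtration generated by $X$ is $\bF^X=(\cF^X_t)$, and $\cE$ is the stochastic exponential. We write $\KL(\cdot\,|\,\cdot)$ for relative entropy and $\mathsf H(K,K'):=\int(\sqrt{\od K}-\sqrt{\od K'})^2$ for the squared Hellinger distance of $\sigma$-finite measures.

We fix a homeomorphism $\iota\colon\bR^d\to(-1,1)^d$. For a finite measure $\rho$ on $\bR^d$, let
\[
|\rho|:=\rho(\bR^d),\qquad \Var(\rho):=\min_{c\in\bR^d}\int|\iota(y)-c|^2\rho(\od y).
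\]
Note that $\Var(\rho)+\Var(\rho')\le\Var(\rho+\rho')$. A \emph{word} $w$ is a finite sequence of zeros and ones, and $|w|$ is its length.

Our terminology for semimartingales follows \cite{JS03}. When changing measures, we use right-continuous filtrations without completion and choose versions of predictable processes accordingly.

\section{Motivation and discussion of the main results}\label{sec:discussion}

\subsection{Responses, exploratory laws and exact executions}
Let $B$ be a $p$-dimensional Brownian motion and $N$ a Poisson random measure with intensity $\nu_t(\od z)\od t$, where $(\nu_t)$ is a kernel of L\'evy measures on $\bR^q_0$. Fix $\mathfrak r\in[0,\infty]$. As in \cite{BN24}, the $\bR^m$-valued state reacts to an $\bR^d$-valued action process $Y$ according to
\begin{equation}\label{eq:SDE}
\begin{aligned}
\od X_t&=b(t,X_{t-},Y_t)\od t+a(t,X_{t-},Y_t)\od B_t\\
&\quad+\int_{0<|z|\le\mathfrak r}\gamma(t,X_{t-},Y_t,z)\tilde N(\od t,\od z)+\int_{|z|>\mathfrak r}\gamma(t,X_{t-},Y_t,z)N(\od t,\od z).
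\end{aligned}
\end{equation}
The coefficients are Borel, and a \emph{policy} is a Borel probability kernel $h(t,x)(\od y)$. We assume that
\[
\Upsilon_y(t,x):=|b|+\|a\|_{\mathrm F}^2+\int_{0<|z|\le\mathfrak r}(|\gamma|^2\wedge|\gamma|)\,\nu_t(\od z)+\int_{|z|>\mathfrak r}(1\wedge|\gamma|)\,\nu_t(\od z)
\]
is finite and $h(t,x)$-integrable in $y$. The action $y$ has the triplet $\cT_y=(\beta_y,A_y,K_y)$, where
\[
\beta_y:=b+\int\big(\chi(\gamma)-\gamma\1_{\{|z|\le\mathfrak r\}}\big)\nu_t(\od z),\qquad A_y:=aa^\tran,\qquad K_y(E):=\nu_t(\{z:\gamma\in E\})
\]
for Borel sets $E\subseteq\bR^m_0$. For $g\in C^2_b(\bR^m)$, put
\begin{align*}
\cL_yg&:=\beta_y^\tran\nabla g+\tfrac12\operatorname{tr}[A_y\nabla^2g]+\int\big(g(x+\zeta)-g(x)-\chi(\zeta)^\tran\nabla g\big)K_y(\od\zeta),\\
\Gamma_y(g)&:=\nabla g^\tran A_y\nabla g+\int\big(g(x+\zeta)-g(x)\big)^2K_y(\od\zeta).
\end{align*}
Both are bounded in absolute value by $c_g\Upsilon_y$. A measure in the subscript means integration in $y$, so that, for instance, $\cT_\rho=\int\cT_y\,\rho(\od y)$ and $\cL_h=\int\cL_y\,h(t,x)(\od y)$. We usually omit the argument $(t,x)$, which along a path is $(t,X_{t-})$.

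A \emph{response} is a weak solution of \eqref{eq:SDE} with predictable $Y$ and $\int_0^T\Upsilon_{Y_t}\od t<\infty$ a.s. An \emph{exploratory law} of $h$ is a probability measure $\bar\bP$ on $\bD_T(\bR^m)$ under which $\int_0^T\Upsilon_h\od t<\infty$ a.s.\ and $g(X_t)-\int_0^t\cL_hg\,\od s$ is a local martingale for each $g\in C^2_b(\bR^m)$. This is the martingale problem shared by the exploratory SDE and the grid-sampling limit SDE, see \cite{BN24,BN24b}.

\begin{defi}
An \emph{exact execution} of $(h,\bar\bP)$ is a response $(X,Y)$ such that
\[
\Law(X)=\bar\bP\qquad\text{and}\qquad\Law(Y_t\,|\,\cF^X_{t-})=h(t,X_{t-})\quad\text{a.s., for a.e. }t\in[0,T].
\]
\end{defi}

Observing the state reveals information about the current action. An exact execution has to move the action so that this information is cancelled as it arrives. In the Gaussian case this is an instance of the classical noncanonical representations of Brownian motion, compare \cite{FWY99}.

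\begin{exam}
Let $\od X_t=Y_t\od t+\od B_t$ with $X_0=0$, and let $h$ be the standard normal law. Take $\od Y_t=-\frac12Y_t\od t-\od B_t$, with $Y_0\sim h$ independent of $B$. Then $Y$ is stationary, and $c(t):=\bE[X_tY_t]$ solves $c'=-c/2$ with $c(0)=0$. Hence $\bE[X_sY_t]=\e^{-(t-s)/2}c(s)=0$ for $s\le t$. Thus $Y_t$ is independent of $\cF^X_t$, and $X$ is a Brownian motion in its own filtration. The execution is exact.
\end{exam}

\subsection{Characterization of the exactly executable policies}
Fix $(t,x)$ and write $h=h(t,x)$. Let $\rho$ be a signed measure with bounded density with respect to $h$. Its \emph{centered triplet} has the form
\[
\int(\cT_y-\cT_h)\,\rho(\od y)=(\beta^\circ,A^\circ,\psi K_h)
\]
with a bounded function $\psi$. We call $\rho$ \emph{nonsingular} if
\begin{equation}\label{eq:nonsingular}
A^\circ=0,\qquad\psi\in L^2(K_h),\qquad\beta^\circ-\int\chi\psi\,\od K_h\in\Ran A_h.
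\end{equation}
The nonsingular measures form a vector space. For a probability measure $\rho$, \eqref{eq:nonsingular} says that $\cT_\rho$ arises from $\cT_h$ by a Girsanov transformation.

\begin{defi}\label{def:conceal}
A \emph{tree} for $h$ is a family of finite nonnegative measures $(h_w)$, indexed by words, such that
\begin{equation}\label{eq:tree}
h_\emptyset=h,\qquad h_w=h_{w0}+h_{w1},\qquad\lim_{n\to\infty}\sum_{|w|=n}\Var(h_w)=0.
\end{equation}
The policy is \emph{concealable at $(t,x)$} if $h(t,x)$ has a tree all of whose members are nonsingular.
\end{defi}

Thus a concealable policy can be resolved into single actions by successive binary choices, each of which changes the averaged dynamics only by a Girsanov transformation.

\begin{theo}\label{thm:main}
Let $h$ be a policy and $\bar\bP$ an exploratory law of $h$. The following assertions are equivalent.
\begin{enumerate}[\rm(1)]
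\item There is an exact execution of $(h,\bar\bP)$.
\item The policy is concealable at $(t,X_{t-}(\omega))$ for $\od t\otimes\bar\bP$-a.e.\ $(t,\omega)$.
\end{enumerate}
If they hold, one can arrange that $\Law(Y_t\,|\,\cF^X_t)=h(t,X_{t-})$ for every $t$, and that $Y$ is predictable for the filtration generated by $X$ and a sequence of independent uniform variables drawn at time $0$.
\end{theo}

In most models the tree can be eliminated from the condition. The following criteria are proved in Appendix \ref{app:criteria}.

\begin{prop}\label{prop:criteria}
Fix $(t,x)$ and consider the conditions
\begin{enumerate}[\rm(a)]
\item $A_y=A_h$ for $h$-a.e.\ $y$;
\item $\int\mathsf H(K_y,K_h)\,h(\od y)<\infty$;
\item $\tilde\beta_y:=\beta_y-\beta_h-\int\chi\,\od(K_y-K_h)\in\Ran A_h$ for $h$-a.e.\ $y$.
\end{enumerate}
Concealability implies {\rm(a)}. If {\rm(b)} holds, as it does when $\gamma=0$ or $\nu_t$ is finite, then concealability is equivalent to {\rm(a)} and {\rm(c)}. If $h$ has finite support, then concealability is equivalent to {\rm(a)}, {\rm(b)} and {\rm(c)}.
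\end{prop}

In particular, if $aa^\tran$ is uncontrolled and invertible and the jumps have finite activity, then every policy with an exploratory law can be executed exactly. Infinite activity produces further effects.

\begin{exam}
Let $m=d=q=1$, $a=b=0$, $\mathfrak r=1$ and $\nu_t=\nu$. In all three cases below, the drift conditions hold by symmetry.
\begin{enumerate}[(1)]
\item Let $\gamma=yz$, let $h$ be a nondegenerate Gaussian law, and let $\nu(\od z)=\e^{-|z|}\od z/|z|$ (variance gamma noise). Frullani's integral gives $\mathsf H(K_y,K_{y'})=2\log\frac{(|y|+|y'|)^2}{4|yy'|}$, which is $h\otimes h$-integrable. By convexity (b) holds, and $h$ is concealable.
\item Keep $\gamma$ and $h$, but let $\nu$ be symmetric $\alpha$-stable. Then $K_y=|y|^\alpha\nu$, so a nonsingular $\rho$ annihilates the function $|y|^\alpha-\int|y'|^\alpha h(\od y')$. By \eqref{eq:total} below, $h$ is not concealable.
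\item Let $\nu=\sum_{j\ge1}(\delta_{2^{-j}}+\delta_{-2^{-j}})$ and $\gamma(y,\pm2^{-j})=\pm2^{-j}\epsilon_j(y)$, where $\epsilon_j(y)$ is the $j$-th binary digit of $y$. Let $h$ be uniform on $[0,1]$. Almost any two actions satisfy $\mathsf H(K_y,K_{y'})=\infty$, so no nontrivial mixture of the two is concealable. Nevertheless $h$ is concealable. Indeed, its restrictions to the dyadic intervals form a tree, and the corresponding functions $\psi$ are supported by finitely many atoms.
\end{enumerate}
\end{exam}

\subsection{Comparison to the randomization processes of \cite{BN24}}
Let $\bfh(t,x,u)$ be a Borel map which, as a function of $u$, sends the uniform law on a unit cube to $h(t,x)$. Every execution from the last part of Theorem \ref{thm:main} can be written, up to a $\od t\otimes\bP$-null set, as
\[
Y_t=\bfh(t,X_{t-},\xi_t),\qquad\text{with $\xi$ predictable and $\xi_t$ uniform and independent of $\cF^X_t$}.
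\]
To see this, add one independent uniform variable $V$ at time $0$. By disintegration, there is a Borel map $\Xi$ such that $\Xi(t,x,y,V)$ has the conditional law of $u$ given $\bfh(t,x,u)=y$. Then take $\xi_t:=\Xi(t,X_{t-},Y_t,V)$. So $X$ solves the randomized SDE of \cite[Subsection 2.1]{BN24}. The only requirement of that article which we give up is the independence of $\xi$ from $(B,N)$.

Learning updates have no sampling bias along an exact execution. Suppose that $\bE\int_0^T\Upsilon_h\od t<\infty$. For $J\in C^{1,2}_b$ and a bounded $\bF^X$-predictable field $G_t(y)$, It\^o's formula and conditioning give
\[
\bE\int_0^TG_t(Y_t)\,\od J(t,X_t)=\bE_{\bar\bP}\int_0^T\!\!\int G_t(y)(\partial_t+\cL_y)J(t,X_{t-})\,h(t,X_{t-})(\od y)\,\od t.
\]
Temporal-difference and policy-gradient updates are built from such integrals.

\begin{rema}
By Proposition \ref{prop:criteria}, a policy that mixes different volatilities cannot be executed exactly. In dimension one, however, only the clock is affected. Let $m=1$, $\gamma=0$ and $A_y>0$, with data independent of $t$. Put $c:=A_y/A_h$. The model with coefficients $(b/c,a/\sqrt c)$ and policy $c\,h$ has the same exploratory laws and satisfies (a)--(c). Let $(X',Y')$ be an exact execution in that model, and let $\sigma(s):=\int_0^sc(X'_r,Y'_r)^{-1}\od r$, so that $\bE[\sigma(s)]=s$. By time change, $(X,Y):=(X',Y')\circ\sigma^{-1}$ solves \eqref{eq:SDE} up to time $\sigma(T)$. Its state, read in the observable clock $\sigma^{-1}(t)=\int_0^tA_h(X_s)^{-1}\od\langle X\rangle_s$, has exactly the law $\bar\bP$.
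\end{rema}

\subsection{Towards learning: Execution with an unknown drift}\label{sec:learning}
In this subsection $\gamma=0$, and $a=a(t,x)$ is known and invertible. The function $\theta:=a^{-1}b$ is unknown, Borel, and bounded by $C$.

Let $X$ be a weak solution of $\od X_t=a(t,X_t)\od W_t$ under a reference measure $\bQ$. Fix a grid $\Pi=\{0=t_0<\dots<t_n=T\}$ with mesh-size $|\Pi|$. Let $U_1,\dots,U_n$ be independent uniform variables on $[0,1]$, independent of $X$, and put $\cF_t:=\cF^X_t\vee\sigma(U_1,\dots,U_n)$. An $\bF$-predictable process $Y$ is a rule for choosing actions from the observations. By Girsanov's theorem, $(X,Y)$ is a response under
\[
\od\bP:=\cE\Big(\int\theta(t,X_t,Y_t)^\tran\od W_t\Big)_T\,\od\bQ.
\]
Using $\bar\theta_t:=\int\theta(t,X_t,y)\,h(t,X_t)(\od y)$ in this formula instead gives $X$ an exploratory law $\bar\bP$.

Let $\bfh(t,x,\cdot)$ send the uniform law on $[0,1]$ to $h(t,x)$. An \emph{estimate} is a bounded $\bR^m$-valued field $\hat\theta_t(y)$ which is predictable for $\cG_t:=\cF^X_t\vee\sigma(U_j:t_j\le t)$. It may thus use all states observed so far and the actions from completed grid intervals. Define
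\[
\hat m_t:=\int_0^1\hat\theta_t(\bfh(t,X_t,r))\,\od r,\qquad\hat v_t(u):=\int_0^u\big(\hat\theta_t(\bfh(t,X_t,r))-\hat m_t\big)\od r.
\]
\emph{Corrected grid sampling} is the rule
\begin{equation}\label{eq:scheme}
Y_t=\bfh(t,X_t,\xi_t),\qquad\xi_t=U_i+\int_{t_{i-1}}^t\hat v_s(\xi_s)^\tran\big(a(s,X_s)^{-1}\od X_s-\hat m_s\od s\big),\quad t\in(t_{i-1},t_i].
\end{equation}
The function $\hat v_t$ is Lipschitz and vanishes at $0$ and $1$, so $\xi$ is uniquely determined and stays in $[0,1]$. For $\hat\theta=0$, this is the grid sampling of \cite{BN24}.

\begin{theo}\label{thm:learning}
Let $Y$ be given by \eqref{eq:scheme}. Put $\lceil t\rceil:=t_i$ for $t\in(t_{i-1},t_i]$, and take laws and expectations under $\bP$.
\begin{enumerate}[\rm(1)]
\item With $\cR:=\bE\int_0^T(\lceil t\rceil-t)\,|\theta(t,X_t,Y_t)-\hat\theta_t(Y_t)|^2\od t$, one has
\[
\int_0^T\bE\Big[\KL\big(\Law(Y_t\,|\,\cF^X_t)\,\big|\,h(t,X_t)\big)\Big]\od t\le\frac{\cR}2,\qquad\KL\big(\Law(X)\,\big|\,\bar\bP\big)\le\frac{C^2\cR}2.
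\]
\item Assume $C^2|\Pi|\le2$. Let $(\theta_j)$ be countably many Borel candidates bounded by $C$, with weights $\pi_j>0$ summing to one. On $(t_{i-1},t_i]$ use $\hat\theta_t(y):=\sum_j\pi_j^{i-1}\theta_j(t,X_t,y)$, where the probability vector $\pi^i$ is given by
\[
\pi^i_j\propto\pi_j\exp\Big(\frac14\int_0^{t_i}\theta_j(s,X_s,Y_s)^\tran\od W_s-\frac18\int_0^{t_i}|\theta_j(s,X_s,Y_s)|^2\od s\Big).
\]
Then
\begin{equation}\label{eq:oracle}
\KL\big(\Law(X)\,\big|\,\bar\bP\big)\le C^2|\Pi|\,\inf_j\Big(16\log\frac1{\pi_j}+2T\|\theta-\theta_j\|_\infty^2\Big).
\end{equation}
\end{enumerate}
\end{theo}

\begin{rema}
Let the model be given on $[0,\infty)$, and take $t_i=i\delta$ with a \emph{fixed} $\delta\le2/C^2$.
\begin{enumerate}[(1)]
\item If $\theta=\theta_j$ for some $j$, then \eqref{eq:oracle} is bounded uniformly in $T$. The relative entropy on $C([0,\infty);\bR^m)$ is the supremum of those on finite horizons, so it is finite. Hence $\Law(X)\ll\bar\bP$ on the infinite horizon. \emph{Every almost sure statement about exploratory trajectories therefore holds for the real trajectory}, including the convergence of any algorithm which is a functional of the state path. By Pinsker's inequality, the two trajectories can also be coupled to agree for all time with probability at least $1-C\sqrt{8\delta\log(1/\pi_j)}$.
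\item Plain grid sampling does not have this property. Let $\od X_t=Y_t\od t+\od B_t$ with $h$ uniform on $\{\pm1\}$. The grid increments of $X$ are then independent with variance $\delta+\delta^2$, so $\Law(X)$ and the Wiener measure $\bar\bP$ are mutually singular.
\item Suppose that $\theta$ lies in a given family which is separable in the supremum norm. Taking a dense sequence of candidates makes \eqref{eq:oracle} of order $o(T)$. For a Lipschitz parametrization by a bounded subset of $\bR^k$, a union of $2^{-l}$-nets gives the order $\delta k\log T$.
\end{enumerate}
\end{rema}

The product in Theorem \ref{thm:learning}(1) cannot be improved. Consider $\od X_t=\lambda(t)Y_t\od t+\od B_t$ with $X_0=0$ and $h$ uniform on $\{\pm1\}$. For every bounded Borel $\lambda$, the exploratory law is the Wiener measure $\bar\bP$. We now admit \emph{any} rule, that is, any predictable $\{\pm1\}$-valued process $Y$ on any filtered space on which $X$ is a $\bQ$-Brownian motion. Put $\od\bP^\lambda:=\cE(\int\lambda Y\od X)_T\od\bQ$. For $\delta=T/n$, the \emph{persistence} of the rule at scale $\delta$, measured in the model $\lambda\equiv1$, is
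\[
\kappa_\delta:=\frac1n\sum_{i=1}^n\bE^{1}\Big[\Big(\frac1\delta\int_{(i-1)\delta}^{i\delta}Y_t\,\od t\Big)^2\Big]\in[0,1].
\]

\begin{theo}\label{thm:lower}
For every rule, every $\ep\in(0,1]$ and every $\delta=T/n\le1$,
\[
\sup_{\|\lambda-1\|_\infty\le\ep}\KL\big(\Law_{\bP^\lambda}(X)\,\big|\,\bar\bP\big)\ge\frac{\kappa_\delta^2}{16}\,\ep^2\delta T.
\]
\end{theo}

For a fixed rule, $\kappa_\delta\to1$ as $\delta\to0$ by Lebesgue's differentiation theorem. So no rule is exact on a whole neighborhood of models.

For the matching upper bound, use \eqref{eq:scheme} with mesh-size $\delta$, $\hat\theta(y)=y$ and $\bfh(u)=2\cdot\1_{\{u<1/2\}}-1$. By Theorem \ref{thm:learning}(1), the supremum is then at most $\ep^2\delta T$. Moreover, $\bE^1|\xi_t-U_i|^2\le\delta$ on the $i$-th interval, which gives $\bP^1(Y_t\ne\bfh(U_i))\le3\delta^{1/3}$. Hence this rule has $\kappa_\delta\ge\frac12$ for small $\delta$. Among all rules with $\kappa_\delta\ge\frac12$, the minimax error therefore has exact order $\ep^2\delta T$.

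\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Preliminaries}
Throughout this section we localize with the $\bF^X$-stopping times
\[
\tau_k:=\inf\Big\{t:\int_0^t\Upsilon_h\,\od s\ge k\Big\}\wedge T.
\]
The next lemma constructs a monotone flow on $[0,1]$ whose Jacobian is a Girsanov density.

\begin{lemm}\label{lem:matching}
Let $M$ be a vector-valued square integrable martingale on $(\Omega,\cF,\bF,\bP)$ with $\od\operatorname{tr}\langle M\rangle_t\le c\,\od t$ for a constant $c$. Let $\vartheta_t(u)$, $u\in[0,1]$, be a bounded predictable field such that
\[
\int_0^1\vartheta_t(u)\,\od u=0\qquad\text{and}\qquad\vartheta_t(u)^\tran\Delta M_t\ge-1\quad\text{for all }t,u.
\]
Put $v_t(u):=\int_0^u\vartheta_t(r)\od r$. Equip $\Omega\times[0,1]$ with $\bP\otimes\Leb$, let the second coordinate $U$ be known at time $0$, and define
\[
F=U+\int v_t(F_{t-})^\tran\od M_t,\qquad Z=\cE\Big(\int\vartheta_t(F_{t-})^\tran\od M_t\Big).
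\]
Then $F$ takes values in $[0,1]$, and $Z$ is a nonnegative square integrable martingale. The probability measure $\bP':=Z_T\cdot(\bP\otimes\Leb)$ has marginal $\bP$ on $\Omega$. Under $\bP'$, for every $t$, we have $F_t=F_{t-}$ a.s., and this variable is uniform and independent of $\cF_t$.
\end{lemm}

\begin{proof}
Extend $\vartheta_t$ by zero, so that $v_t$ is Lipschitz on $\bR$ and vanishes outside $(0,1)$. For dyadic $u$, let $F(u)$ be the solution started at $u$. Then $F(0)=0$ and $F(1)=1$. Let $U_k^-<U_k^+$ be the endpoints of the dyadic interval of length $2^{-k}$ containing $U$, and set
\[
Z^k:=2^k\big(F(U_k^+)-F(U_k^-)\big).
\]
Then $Z^k=\cE(\int(\vartheta^k)^\tran\od M)$, where $\vartheta^k_t$ is the difference quotient of $v_t$ between the points $F_{t-}(U_k^\pm)$, taken as zero if they coincide. A difference quotient of $v_t$ is an average of values of $\vartheta_t$. Hence $Z^k\ge0$, and Gronwall's lemma gives $\bE|Z^k_T|^2\le\exp(c\|\vartheta\|_\infty^2T)$.

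For fixed $\omega$, the sequence $(Z^k_T)_k$ is a dyadic martingale in the variable $U$. It therefore converges in $L^2(\bP\otimes\Leb)$. By Doob's inequality, $\sup_t|Z^k_t-Z^\infty_t|\to0$ in $L^2$ for a nonnegative square integrable martingale $Z^\infty$. Passing to a subsequence, we obtain for a.e.\ $\omega$ that
\begin{equation}\label{eq:jacobian}
F_t(u)=\int_0^uZ^\infty_t(r)\,\od r\qquad\text{for all $t$ and all dyadic $u$},
\end{equation}
and likewise for left limits. Use \eqref{eq:jacobian} to define $F_t(u)$ for all $u\in[0,1]$. Since $0\le F(U)-F(U_k^-)\le2^{-k}Z^k$, the process $F(U)$ is the solution $F$ of the statement.

The map $u\mapsto F_{t-}(u)$ is nondecreasing and absolutely continuous. By change of variables,
\[
Z^k_{t-}\vartheta^k_t=2^k\int_{U_k^-}^{U_k^+}\vartheta_t(F_{t-}(r))\,Z^\infty_{t-}(r)\,\od r.
\]
These dyadic averages converge to $\vartheta_t(F_{t-})Z^\infty_{t-}$ in $L^2(\od t\otimes\bP\otimes\Leb)$. We may thus pass to the limit in the linear equation for $Z^k$, which gives $Z^\infty=Z$. A second change of variables shows that, for a.e.\ $\omega$ and all bounded Borel $f$,
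\[
\int_0^1f(F_t(u))\,Z_t(u)\,\od u=\int_0^1f(u)\,\od u.
\]
Taking $f=1$ and $t=T$ identifies the marginal of $\bP'$. For bounded $\cF_t$-measurable $G$, we get $\bE'[Gf(F_t)]=\bE[Gf(F_t)Z_t]=\bE[G]\int_0^1f\,\od u$. Finally, $M$ has no fixed time of discontinuity, since $\langle M\rangle$ is continuous.
\end{proof}

\subsection{Proof of the implication (2) $\Rightarrow$ (1)}
We begin with the exploratory process and make the binary choices of the tree one after another. Each round uses a new uniform variable and preserves the joint law of everything constructed before.

\smallskip
\textbf{\textit{Step 1.} Measurable trees.}
Families $(h_w)$ of finite measures form a Polish space. Radon--Nikodym derivatives of kernels have jointly measurable versions, so the triples $(t,x,(h_w))$ satisfying Definition \ref{def:conceal} form a Borel set. By (R1) in Appendix \ref{app:tools}, we can choose a nonsingular tree as a Borel function of $(t,x)$ outside a Borel set $\mathcal N$ with $\bE_{\bar\bP}\int_0^T\1_{\mathcal N}(t,X_{t-})\od t=0$. On $\mathcal N$ we use the \emph{standard tree}: bisect $(-1,1)^d$ repeatedly, cycling through the coordinates, and restrict $h$ to the $\iota$-preimages of the resulting boxes.

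For $h_w\ne0$, put $\Lambda_w:=h_w/|h_w|$ and $\alpha_w:=|h_{w0}|/|h_w|$. Suppose that $(t,x)\notin\mathcal N$ and $0<\alpha_w<1$. By \eqref{eq:nonsingular}, the measures $\Lambda_w,\Lambda_{w0},\Lambda_{w1}$ all have covariance matrix $A_h$. Their jump measures are $kK_h$, $k_0K_h$, $k_1K_h$, where $k=\alpha_wk_0+(1-\alpha_w)k_1$ and $k_0-1,k_1-1\in L^2(K_h)$. Set $\psi_w:=(k_0-k_1)/k$, with $0/0:=0$. Then
\begin{equation}\label{eq:psi}
-\frac1{1-\alpha_w}\le\psi_w\le\frac1{\alpha_w}.
\end{equation}
We also have $\psi_w\in L^2(K_{\Lambda_w})$. Indeed, $\psi_w^2k\le2(k_0-k_1)^2$ on $\{k\ge\frac12\}$, while $\{k<\frac12\}$ has finite $K_h$-measure. By the last condition in \eqref{eq:nonsingular}, the equation
\[
A_h\varphi_w=\beta_{\Lambda_{w0}}-\beta_{\Lambda_{w1}}-\int\chi\psi_w\,\od K_{\Lambda_w}
\]
has a solution, which we choose measurably by means of the pseudo-inverse. Consequently,
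\begin{equation}\label{eq:difference}
(\cL_{\Lambda_{w0}}-\cL_{\Lambda_{w1}})g=\nabla g^\tran A_h\varphi_w+\int\big(g(x+\zeta)-g(x)\big)\psi_w(\zeta)K_{\Lambda_w}(\od\zeta).
\end{equation}
If $(t,x)\in\mathcal N$ or $\alpha_w\in\{0,1\}$, set $\varphi_w:=0$ and $\psi_w:=0$. In all cases,
\[
\eta_w:=\varphi_w^\tran A_h\varphi_w+\int\psi_w^2\,\od K_{\Lambda_w}<\infty.
\]

\smallskip
\textbf{\textit{Step 2.} The induction.}
Let $\Omega_n:=\bD_T(\bR^m)\times[0,1]^n$, with the filtration $\bF^n$ generated by $X$ and the coordinates $U_1,\dots,U_n$, the latter known at time $0$. We construct consistent probability measures $\bP_n$ on $\Omega_n$ and $\bF^n$-predictable word-valued processes $w^n$. With $\Lambda^n_t:=\Lambda_{w^n_t}(t,X_{t-})$, they will satisfy:
\begin{enumerate}[(i)]
\item for $g\in C^2_b$, the process $\cM^{g,n}:=g(X)-\int\cL_{\Lambda^n_t}g\,\od t$ is an $(\bF^n,\bP_n)$-local martingale;
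\item $\bE_n[\Lambda^n_t\,|\,\cF^{n-1}_t]=\Lambda^{n-1}_t$ for every $t$, if $n\ge1$.
\end{enumerate}
Property (ii) gives $\bE_n\int_0^{\tau_k}\Upsilon_{\Lambda^n_t}\od t\le k$. So the integral in (i) exists, and $\cM^{g,n}$ stopped at $\tau_k$ is a martingale.

Start with $\bP_0:=\bar\bP$ and $w^0:=\emptyset$, and suppose that stage $n$ is complete. By (R2), $X$ has differential characteristics $\cT_{\Lambda^n_t}$. Let $X^c$ be its continuous martingale part and $\mu^X$ its jump measure. Write $\alpha_t,\varphi_t,\psi_t,\eta_t$ for the quantities of Step 1 at the word $w^n_t$ and the point $(t,X_{t-})$. Since $\eta$ need not be integrable in time, we act only on the predictable set $S:=\{\eta_t\le n\}$. Define
\[
M:=\int\1_S\,\varphi_t^\tran\od X^c_t+\iint\1_S\,\psi_t(\zeta)\big(\mu^X(\od t,\od\zeta)-K_{\Lambda^n_t}(\od\zeta)\od t\big),\qquad\vartheta_t(u):=\1_{\{u<\alpha_t\}}-\alpha_t.
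\]
Then $\od\langle M\rangle_t\le n\,\od t$, and \eqref{eq:psi} gives $\vartheta_t(u)\Delta M_t\ge-1$. Lemma \ref{lem:matching}, with $U=U_{n+1}$, provides processes $F,Z$ and a measure $\bP_{n+1}$ with marginal $\bP_n$.

Outside $S$, let $w^{n+1}_t:=w^n_t$. On $S$, append to $w^n_t$ the letter $0$ if $F_{t-}<\alpha_t$ or $\alpha_t=1$, and the letter $1$ otherwise. The new word carries a nonzero measure. By the lemma, on $S$ the letter $0$ has conditional probability $\alpha_t$ given $\cF^n_t$. This proves (ii) for $n+1$.

Under $\bP_n\otimes\Leb$, the process $\cM^{g,n}$ is an $\bF^{n+1}$-local martingale with bounded jumps. By (R3),
\[
\cM^{g,n}-\int\vartheta_t(F_{t-})\,\od\langle\cM^{g,n},M\rangle_t
\]
is a $\bP_{n+1}$-local martingale. The density of the bracket is $\1_S$ times the right-hand side of \eqref{eq:difference}. For $0<\alpha_w<1$ we have
\[
\Lambda_{w0}-\Lambda_w=(1-\alpha_w)(\Lambda_{w0}-\Lambda_{w1}),\qquad\Lambda_{w1}-\Lambda_w=-\alpha_w(\Lambda_{w0}-\Lambda_{w1}).
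\]
Outside $S$, and where $\alpha_t\in\{0,1\}$, the bracket does not move and $\Lambda^{n+1}_t=\Lambda^n_t$. Since $X$ spends no time in $\mathcal N$, the subtracted term equals $\int(\cL_{\Lambda^{n+1}_t}-\cL_{\Lambda^n_t})g\,\od t$. This proves (i) for $n+1$.

\smallskip
\textbf{\textit{Step 3.} The action process.}
Let $\bP$ be the projective limit of the $\bP_n$, and put $\cF_t:=\bigvee_n\cF^n_t$. Then $\Law(X)=\bar\bP$. The $U_n$ are independent and uniform, because every density process starts at $1$.

Fix $t$ and condition on $\cF^0_t$. By induction, the possible values of $w^n_t$ form a finite set $W_n$ determined by $(t,X_{t-})$, no element of which extends another, and $w\in W_n$ has conditional probability $|h_w|$. All $\eta_w$ are finite, so the minimal length of the words in $W_n$ tends to infinity. Superadditivity of $\Var$ and \eqref{eq:tree} yield
\[
\bE[\Var(\Lambda^n_t)\,|\,\cF^0_t]=\sum_{w\in W_n}\Var(h_w)\longrightarrow0.
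\]
By (ii), $\int\iota\,\od\Lambda^n_t$ is a bounded martingale in $n$. Call its a.s.\ limit $c_t$. For continuous $f$ on $[-1,1]^d$, the martingale $\int f\circ\iota\,\od\Lambda^n_t$ then converges to $f(c_t)$ in $L^1$. Thus the conditional law of $c_t$ given $\cF^n_t$ is the image of $\Lambda^n_t$ under $\iota$. In particular, $c_t\in(-1,1)^d$ a.s.

Set $Y_t:=\iota^{-1}(c_t)$ where the limit exists and lies in the open cube, and $Y_t:=0$ elsewhere. The process $Y$ is predictable, and
\begin{equation}\label{eq:conditional}
\Law(Y_t\,|\,\cF^n_t)=\Lambda^n_t\qquad\text{for all $n$ and $t$}.
\end{equation}
For $n=0$, this is the required conditional law. It also gives $\bE\int_0^{\tau_k}\Upsilon_{Y_t}\od t\le k$.

\smallskip
\textbf{\textit{Step 4.} The equation.}
Let $s<t$, let $g\in C^2_b$, and let $G$ be bounded and $\cF^n_s$-measurable. By (i) and \eqref{eq:conditional},
\[
\bE\big[G\big(g(X_{t\wedge\tau_k})-g(X_{s\wedge\tau_k})\big)\big]=\bE\Big[G\int_{s\wedge\tau_k}^{t\wedge\tau_k}\cL_{\Lambda^n_r}g\,\od r\Big]=\bE\Big[G\int_{s\wedge\tau_k}^{t\wedge\tau_k}\cL_{Y_r}g\,\od r\Big].
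\]
As $n$ is arbitrary, a monotone class argument extends the equality of the outer terms to all bounded $\cF_s$-measurable $G$. Hence $g(X)-\int\cL_{Y_t}g\,\od t$ is a local martingale, also for the usual augmentation of $(\cF_t)$. By (R2) and (R4), $(X,Y)$ solves \eqref{eq:SDE} on an extension of the space. This proves (1) and the last statement of the theorem.\qed

\subsection{Proof of the implication (1) $\Rightarrow$ (2)}
Let $(X,Y)$ be an exact execution on $(\Omega,\cF,\bF,\bP)$. We obtain a tree by revealing $\omega$ one bit at a time to an observer of $X$.

\smallskip
\textbf{\textit{Step 1.} The tree.}
Let $\cP^X$ be the predictable $\sigma$-field of $\bF^X$. Under $\od t\otimes\bP$, the conditional law of $Y$ given $\cP^X$ is $h(t,X_{t-})$. The process $Y$ is $\mathcal B([0,T])\otimes\mathcal A$-measurable for some countably generated $\mathcal A\subseteq\cF$. Choose events $E_w$ generating $\mathcal A$ such that $E_\emptyset=\Omega$ and $E_w$ is the disjoint union of $E_{w0}$ and $E_{w1}$.

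Let $h_w(t,\omega)(\od y)$ be the conditional probability of $E_w\cap\{Y\in\od y\}$ given $\cP^X$, under $\od t\otimes\bP$. The first two conditions in \eqref{eq:tree} hold a.e. Moreover,
\[
\bE\int_0^T\sum_{|w|=n}\Var(h_w)\,\od t
\]
is the squared $L^2(\od t\otimes\bP)$-distance between $\iota(Y)$ and its conditional expectation given $\cP^X\vee\sigma(E_w:|w|=n)$. It tends to zero by martingale convergence. The integrand decreases in $n$, so the third condition in \eqref{eq:tree} also holds a.e. It remains to show that each $h_w$ is a.e.\ nonsingular.

\smallskip
\textbf{\textit{Step 2.} An energy inequality.}
Fix $w$ and put $\ell_t(g):=\int(\cL_y-\cL_h)g\;h_w(\od y)$. Consider test processes
\[
g_t=\1_{\{t\le\tau_k\}}\sum_{j=1}^n\1_{D_j}(t,\omega)\,g_j,\qquad g_j\in C^2_c(\bR^m),\quad D_j\in\cP^X.
\]
We claim that
\begin{equation}\label{eq:energy}
\bE\int_0^T\ell_t(g_t)\,\od t\le2\Big(\bE\int_0^T\Gamma_h(g_t)\,\od t\Big)^{1/2}.
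\end{equation}
Both sides are continuous in the sets $D_j$ with respect to the finite measure $\1_{\{t\le\tau_k\}}\Upsilon_h\,\od t\otimes\bP$. We may therefore assume that the $D_j$ are finite unions of predictable rectangles. Then $I:=\sum_j\int_0^{\tau_k}\1_{D_j}\,\od g_j(X_t)$ is a finite sum of increments, and does not depend on a filtration.

The variable $I-\int_0^T\cL_hg_t\,\od t$ is the terminal value of an $\bF^X$-martingale, and its second moment is $\bE\int_0^T\Gamma_h(g_t)\od t$. The variable $I-\int_0^T\cL_{Y_t}g_t\,\od t$ is the terminal value of an $\bF$-martingale, and its second moment is $\bE\int_0^T\Gamma_{Y_t}(g_t)\od t$. By exactness, these two moments are equal. So the difference $\int_0^T(\cL_{Y_t}-\cL_h)g_t\,\od t$ has $L^2$-norm at most the right-hand side of \eqref{eq:energy}. Its expectation on $E_w$ is the left-hand side, which proves the claim.

Now let $g_1=0,g_2,\dots$ be dense in $C^2_c$ for the $C^2_b$-norm. At each $(t,\omega)$ with $t\le\tau_k$, choose the first maximizer of $2\ell_t(g)-\Gamma_h(g)$ among $g_1,\dots,g_n$. By \eqref{eq:energy} and the inequality $4s-s^2\le4$,
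\[
\bE\int_0^{\tau_k}\max_{j\le n}\big(2\ell_t(g_j)-\Gamma_h(g_j)\big)\,\od t\le4.
\]
By monotone convergence and density, $c_t:=\sup_{g\in C^2_c}(2\ell_t(g)-\Gamma_h(g))$ is finite a.e. Optimizing over multiples of $g$ gives
\begin{equation}\label{eq:pointwise}
\ell_t(g)^2\le c_t\,\Gamma_h(g)\qquad\text{for all }g\in C^2_c(\bR^m).
\end{equation}

\smallskip
\textbf{\textit{Step 3.} Nonsingularity.}
Fix $(t,\omega)$ at which \eqref{eq:pointwise} holds, and translate the test functions so that $X_{t-}$ becomes the origin. Let $(\beta^\circ,A^\circ,\psi K_h)$ be the centered triplet of $h_w$.

For $g$ supported in $\bR^m_0$, \eqref{eq:pointwise} reads $(\int g\psi\,\od K_h)^2\le c_t\int g^2\od K_h$. Hence $\psi\in L^2(K_h)$.

Next, let $g(0)=0$ and $\nabla g(0)=0$, and put $g_\ep:=\ep^2g(\cdot/\ep)$. Then $|g_\ep(\zeta)|\le c(\ep^2\wedge|\zeta|^2)$. As $\ep\to0$, we get $\Gamma_h(g_\ep)\to0$ and $\ell_t(g_\ep)\to\frac12\operatorname{tr}[A^\circ\nabla^2g(0)]$. Hence $A^\circ=0$.

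Finally, let $e\in\ker A_h$, let $g(\zeta)=e^\tran\zeta$ near the origin, and put $g_\ep:=\ep g(\cdot/\ep)$. Then $g_\ep\to0$ in $L^2(K_h)$. It follows that $\Gamma_h(g_\ep)\to0$ and $\ell_t(g_\ep)\to e^\tran(\beta^\circ-\int\chi\psi\,\od K_h)$. This limit must vanish for all $e\in\ker A_h$, which is the last condition in \eqref{eq:nonsingular}.\qed

\section{Proofs of Theorems \ref{thm:learning} and \ref{thm:lower}}\label{sec:proof-learning}

\subsection{Proof of Theorem \ref{thm:learning}(1)}
Write $\theta_t:=\theta(t,X_t,Y_t)$ and fix $i$. Let $\bQ^i$ be the Girsanov transform of $\bQ$ under which $W$ has drift $\theta_t$ on $[0,t_{i-1}]$ and drift $\hat m_t$ on $(t_{i-1},t_i]$. Its density depends only on $X$ and $U_1,\dots,U_{i-1}$. So $U_i$ remains uniform and independent of these variables.

On $[t_{i-1},t_i]$, apply Lemma \ref{lem:matching} under $\bQ^i$, with the filtration $\cF^X_t\vee\sigma(U_1,\dots,U_{i-1})$ and with
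\[
\od M_t=\od W_t-\hat m_t\od t,\qquad\vartheta_t(u)=\hat\theta_t(\bfh(t,X_t,u))-\hat m_t,\qquad U=U_i.
\]
The process $F$ of the lemma is $\xi$. Under the resulting measure $\bP^i$, the process $W$ has drift $\theta_t$ up to $t_{i-1}$ and drift $\hat\theta_t(Y_t)$ on $(t_{i-1},t_i]$. For $t$ in this interval, the lemma gives $\Law_{\bP^i}(Y_t\,|\,\cF^X_t)=h(t,X_t)$. By the chain rule and monotonicity of relative entropy,
\[
\bE\Big[\KL\big(\Law(Y_t\,|\,\cF^X_t)\,\big|\,h(t,X_t)\big)\Big]\le\KL\big(\bP|_{\cF_t}\,\big|\,\bP^i|_{\cF_t}\big)=\frac12\,\bE\int_{t_{i-1}}^t|\theta_s-\hat\theta_s(Y_s)|^2\od s.
\]
Integrating in $t$ and summing over $i$ proves the first inequality.

The density process $D$ of $\bP$ with respect to $\bQ$ satisfies $\od D_t=D_t\theta_t^\tran\od W_t$ and is square integrable. Integrate out $U_1,\dots,U_n$ by the stochastic Fubini theorem. This shows that the density on $\cF^X_T$ is $\cE(\int\tilde\theta^\tran\od W)_T$, where $\tilde\theta_t=\bE[\theta_t\,|\,\cF^X_t]$. Hence
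\[
\KL\big(\Law(X)\,\big|\,\bar\bP\big)=\frac12\,\bE\int_0^T|\tilde\theta_t-\bar\theta_t|^2\od t.
\]
By Pinsker's inequality, $|\tilde\theta_t-\bar\theta_t|^2\le2C^2\KL(\Law(Y_t\,|\,\cF^X_t)\,|\,h(t,X_t))$. So the second inequality follows from the first.\qed

\subsection{Proof of Theorem \ref{thm:learning}(2)}
We adapt the usual argument for tempered Bayesian mixtures, compare \cite{Zh06}. Put $e_j(t):=\theta_j(t,X_t,Y_t)-\theta_t$ and $B:=W-\int\theta_t\od t$, and define
\[
V_{ij}:=\int_{t_{i-1}}^{t_i}|e_j|^2\od t,\qquad S_i:=\sum_j\pi_j\exp\Big(\frac14\int_0^{t_i}e_j^\tran\od B-\frac18\int_0^{t_i}|e_j|^2\od t\Big).
\]
The exponent differs from the one defining $\pi^i_j$ by a term independent of $j$. With $L_{ij}:=\exp(\frac12\int_{t_{i-1}}^{t_i}e_j^\tran\od B-\frac18V_{ij})$, we therefore have
\[
\frac{S_i}{S_{i-1}}=\sum_j\pi^{i-1}_jL_{ij}^{1/2}\e^{-V_{ij}/16}\le\frac12\sum_j\pi^{i-1}_j\big(L_{ij}+\e^{-V_{ij}/8}\big).
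\]
Here $\bE[L_{ij}\,|\,\cF_{t_{i-1}}]=1$. Also $V_{ij}\le4C^2|\Pi|\le8$, so $\e^{-V_{ij}/8}\le1-V_{ij}/16$. The inequality $\log x\le x-1$ and Jensen's inequality give
\[
\bE[\log S_n]\le-\frac1{32}\,\bE\sum_{i,j}\pi^{i-1}_jV_{ij}\le-\frac1{32}\,\bE\int_0^T|\hat\theta_t(Y_t)-\theta_t|^2\od t.
\]
Keeping only the $j$-th term of $S_n$ gives $\bE[\log S_n]\ge\log\pi_j-\frac T8\|\theta-\theta_j\|_\infty^2$. Thus
\[
\cR\le|\Pi|\Big(32\log\frac1{\pi_j}+4T\|\theta-\theta_j\|_\infty^2\Big),
\]
and \eqref{eq:oracle} follows from part (1).\qed

\subsection{Proof of Theorem \ref{thm:lower}}
Let $r_k(t)$ alternate between $1$ and $-1$ on intervals of length $\delta/(2k)$, and take $\lambda_k:=1+\ep r_k$. Put $X^k:=\int r_k\,\od X$ and $V^k:=\int r_kY\,\od X$. Then
\[
\frac{\od\bP^{\lambda_k}}{\od\bQ}=\frac{\od\bP^1}{\od\bQ}\,\exp\big(\ep V^k_T-\tfrac12\ep^2T\big).
\]
Let $\Delta_i$ denote the increment over $((i-1)\delta,i\delta]$, and let $J_i$ be the integral of $Y$ over that interval. We test the law of $X$ with the path functional
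\[
G^k:=\frac1\delta\sum_{i=1}^n\Big(\Delta_iX\,\Delta_iX^k-\frac\ep2\big((\Delta_iX)^2-\delta\big)\Big).
\]

Under $\bQ$, we have $\langle X^k\rangle_t=\langle V^k\rangle_t=t$ and $\langle X^k,V^k\rangle_t=\int_0^tY_s\od s$. The brackets of $X^k$ and $V^k$ with $X$ tend to zero by the Riemann--Lebesgue lemma, and their brackets with martingales orthogonal to $X$ vanish. By (R5), $(X^k,V^k)$ converges stably to a pair $(X',V')$ which, given the original $\sigma$-field, is centered Gaussian with these covariances. In particular, $\exp(\ep V'_T-\ep^2T/2)$ has conditional mean $1$, and its product with $\Delta_iX'$ has conditional mean $\ep J_i$.

All variables involved are bounded in every $L^r(\bQ)$, $r<\infty$, uniformly in $k$. Therefore
\[
\lim_{k\to\infty}\bE^{\lambda_k}[G^k]=\frac\ep\delta\sum_{i=1}^n\bE^1\Big[J_i\,\Delta_iX-\frac12\big((\Delta_iX)^2-\delta\big)\Big]=\frac\ep{2\delta}\sum_{i=1}^n\bE^1[J_i^2]=\frac{n\ep\delta\kappa_\delta}2,
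\]
where the second equality uses $\bE^1[(\Delta_iX-J_i)^2]=\delta$.

Under the Wiener measure, the variables $\Delta_iX$ and $\Delta_iX^k$, $i\le n$, are independent and centered Gaussian with variance $\delta$. For $0\le s\le\ep$, a Gaussian integration and the inequality $\log(1+x)\ge x-x^2/2$, $x\ge0$, give
\[
\log\bE_{\bar\bP}\big[\e^{sG^k}\big]=\frac n2\big(s\ep-\log(1+s\ep-s^2)\big)\le ns^2.
\]
The variational inequality for relative entropy now yields
\[
\liminf_{k\to\infty}\KL\big(\Law_{\bP^{\lambda_k}}(X)\,\big|\,\bar\bP\big)\ge n\Big(\frac{s\ep\delta\kappa_\delta}2-s^2\Big).
\]
Choose $s=\ep\delta\kappa_\delta/4$ and recall that $n\delta=T$.\qed

\appendix

\section{Proof of Proposition \ref{prop:criteria}}\label{app:criteria}
Every tree has the following property:
\begin{equation}\label{eq:total}
f\in L^1(h)\ \text{ and }\ \int f\,\od h_w=0\ \text{ for all }w\qquad\Longrightarrow\qquad f=0\quad h\text{-a.e.}
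\end{equation}
Indeed, by Kolmogorov's theorem there are an action $Y$ and an infinite random word $\mathbf w$ such that $\bP(\mathbf w\text{ begins with }w,\ Y\in\od y)=h_w(\od y)$. The last condition in \eqref{eq:tree} says that $Y$ is a.s.\ a function of $\mathbf w$. So $f(Y)$ is the limit of its conditional expectations given the first $n$ letters, all of which vanish.

Applying \eqref{eq:total} to the entries of $A_y-A_h$ shows that concealability implies (a).

Assume (b). By the Cauchy--Schwarz inequality,
\[
\int|\chi|\,\od|K_y-K_h|\le\mathsf H(K_y,K_h)^{1/2}\Big(2\int|\chi|^2\,\od(K_y+K_h)\Big)^{1/2},
\]
and the right-hand side is $h$-integrable. Thus $\tilde\beta$ is well defined and $h$-integrable. By Fubini's theorem, the vector in the last condition of \eqref{eq:nonsingular} equals $\int\tilde\beta_y\,\rho(\od y)$. If $h$ is concealable, we obtain (c) by applying \eqref{eq:total} to the projection of $\tilde\beta_y$ onto $\ker A_h$.

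Conversely, assume (a)--(c), and let $\rho$ be a probability measure with bounded density with respect to $h$. Then $K_\rho=kK_h$ with bounded $k$, and $\mathsf H(K_\rho,K_h)<\infty$ by convexity. Hence $k-1=(\sqrt k+1)(\sqrt k-1)\in L^2(K_h)$, and $\rho$ is nonsingular. In particular, all members of the standard tree are nonsingular.

Finally, let $h$ be concealable with finite support. By \eqref{eq:total}, the $h_w$ span all signed measures on the support. So $\delta_y$ is nonsingular for every $y$ in the support, that is, $K_y=kK_h$ with $k-1\in L^2(K_h)$. Since $(\sqrt k-1)^2\le(k-1)^2$, condition (b) follows.\qed

\section{Standard results used in the proofs}\label{app:tools}
\begin{enumerate}[(R1)]
\item \emph{Measurable selection} \cite[Theorem 18.1]{Ke95}. A Borel subset of a product of two Polish spaces has a universally measurable projection onto the first factor, and a universally measurable selector on that projection. For a given finite measure, the selector is Borel outside a Borel null set.

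\item \emph{Characteristics} \cite[Theorem II.2.42]{JS03}. Let $(\cT_t)$ be a predictable triplet, integrable in time, with generators $(\cL_t)$. An adapted c\`adl\`ag process $X$ is a semimartingale with differential characteristics $(\cT_t)$ if and only if $g(X)-\int\cL_tg\,\od t$ is a local martingale for every $g\in C^2_b$.

\item \emph{Girsanov's theorem} \cite[Theorem III.3.11]{JS03}. Let $\bP'\ll\bP$ have density process $Z$, and let $L$ be a $\bP$-local martingale with bounded jumps. Then $L-\int Z_-^{-1}\od\langle L,Z\rangle$ is a $\bP'$-local martingale, where the bracket is computed under $\bP$.

\item \emph{Representation} \cite[Theorems II.7.1$'$ and II.7.4]{IW89}. Let $X$ have differential characteristics $\cT_{Y_t}$, with $Y$ predictable. On an extension of the space there are $B$ and $N$ such that $X^c=\int a\,\od B$ and the jumps of $X$ are the nonzero values of $\gamma(t,X_{t-},Y_t,z)$ at the atoms of $N$. If $\int_0^T\Upsilon_{Y_t}\od t<\infty$, the canonical decomposition of $X$ is then \eqref{eq:SDE}. The cited theorem concerns stationary Poisson measures. It applies after writing $\nu_t$ as the restriction to $\bR^q_0$ of the image of Lebesgue measure on $(0,\infty)$ under a map that is jointly measurable in $t$ and its argument.

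\item \emph{Stable convergence} \cite[Theorem IX.7.3]{JS03}. Let $X$ be a Brownian motion, and let $L^k$ be continuous square integrable vector martingales starting at zero. Suppose that their brackets all equal one continuous process $Q$, that $\langle L^k,X\rangle_t\to0$ in probability for each $t$, and that $L^k$ is orthogonal to every bounded martingale orthogonal to $X$. Then $L^k$ converges stably to a process which is conditionally centered Gaussian with independent increments and covariance $Q$.
\end{enumerate}

\end{document}
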